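\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hyp}{Hypothesis}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\Tr{{\rm Tr}}
\def\Hess{{\rm Hess}}
\def\Var{{\rm Var}}
\def\dist{{\rm dist}}
\def\cS{\mathcal S}
\def\eps{\varepsilon}

\title{Total variation asymptotics for the spectrum of Wishart matrices with smooth correlated entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Let $X$ be a centered random vector of $\R^n$ with identity covariance, let $X_1,\dots,X_m$ be independent copies of $X$, and set
$$Z_{n,m}=\frac1n\sum_{p=1}^m X_pX_p^*.$$
We let $n$ and $m$ grow proportionally, we allow the coordinates of $X$ to be dependent, and we ask what the spectrum of $Z_{n,m}$ remembers of the law of $X$.

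For log-concave vectors this has been answered for one statistic after another. Pajor and Pastur \cite{PP} obtained the Marchenko--Pastur law \cite{MP}. Gu\'edon, Lytova, Pajor and Pastur \cite{GLPP} proved a central limit theorem for linear statistics, under conditions on the fourth moments. Guionnet and Richard \cite{GR} studied the correction to the mean for exchangeable, uniformly log-concave laws, and deduced that there are no outliers. Chafa\"{\i} and Tikhomirov \cite{CT} found the limits of the extreme eigenvalues for all isotropic log-concave laws. Bao and Xu \cite{BX} proved rigidity, as well as the Tracy--Widom law under a symmetry assumption which Chen and Lyu \cite{CLy} later removed. Anisotropic local laws are in \cite{FMPW,MM}, and a general framework for linear statistics is in \cite{YZ}.

In this article we treat all statistics at once, by determining the joint law of the eigenvalues up to a vanishing error in total variation. We assume a logarithmic Sobolev condition, which holds for every uniformly log-concave law, and a bound $n^{1/4-\eps}$ on the Hessian of the potential. We also assume that $n^{-1}\Var(|X|^2)$ has a limit $\kappa>0$, and that $m-n$ stays bounded if $m/n\to1$. No symmetry and no independence of the coordinates is required. We find that $\kappa$ is the only feature of $X$ which survives. The eigenvalue density is the Gaussian one times an explicit function of $\Tr Z_{n,m}$ and $\Tr Z_{n,m}^2$. Moreover, on a suitable probability space and with probability tending to one, the whole spectrum \emph{equals} a Gaussian Wishart spectrum after a quadratic change of variable.

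We know of no earlier identification of the joint law for dependent coordinates in this regime. Bubeck and Ganguly \cite{BG} approximate the whole matrix in total variation, for independent log-concave entries and $m$ much larger than $n^3$. Our method starts from the low-degree projections of the likelihood ratio, see \cite{KWB}. Hsieh et al.\ \cite{HKK} and, for eigenvalues, Chen and Li \cite{CLi} derive total variation bounds from such projections after independent noise has been added. Here no noise is added, and we have to reach degrees close to $n$.

\subsection{Statement of the results}

The law of $X$ is $\mu=e^{-V(x)}dx$, where $V=V_n$ is of class $C^2$. We say that a probability measure $\mu_1$ satisfies LSI$(\alpha)$ if the relative entropy obeys $H(\mu_0|\mu_1)\le\frac1{2\alpha}\int|\nabla\log\frac{d\mu_0}{d\mu_1}|^2d\mu_0$ for all $\mu_0$.

\begin{hyp}\label{h1}
The vector $X$ is centered with identity covariance. There is $\alpha>0$ such that, for every quadratic form $q$ on $\R^{2n}$ with $\|\Hess\, q\|\le\alpha$, the measure $e^q\,\mu\otimes\mu$ is finite and satisfies LSI$(\alpha)$ once normalized.
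\end{hyp}

By the Bakry--\'Emery criterion, the last condition holds if $\Hess\, V\ge2\alpha I_n$, which is the convexity assumption of \cite{GR}.

\begin{hyp}\label{h2}
The sequence $\kappa_n=n^{-1}\Var(|X|^2)$ converges to some $\kappa>0$.
\end{hyp}

\begin{hyp}\label{h3}
The ratio $m/n$ converges to some $c\in(0,\infty)$. If $c=1$, then $m-n$ is bounded.
\end{hyp}

\begin{hyp}\label{h4}
For some $\eps\in(0,\frac14)$ we have $\E\big[\max_{p\le m}\|\Hess\, V(X_p)\|^4\big]^{1/4}\le\beta:=n^{1/4-\eps}$.
\end{hyp}

Hypothesis \ref{h4} is the only one which does not follow from those of \cite{GR}. A statement in total variation needs some regularity, but we do not know whether uniform log-concavity alone is enough. Examples are given in Section \ref{secex}.

Let $Y$ be the $n\times m$ matrix with columns $X_p$, and put $N=nm$ and $n_*=\min(n,m)$. Let $\mathbb P_n$ be the law of the non-zero eigenvalues $\lambda_1\ge\dots\ge\lambda_{n_*}$ of $Z_{n,m}$. Let $\mathbb Q_n$ be the same law when $Y$ is replaced by a matrix $G$ with independent standard Gaussian entries. We define two functions of the spectrum,
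$$A_1=\frac{\Tr\, YY^*-N}{\sqrt N},\qquad A_2=\frac{\Tr(YY^*)^2-2(n+m+1)\Tr\, YY^*}{N}+n+m+1 .$$
Under $\mathbb Q_n$, the pair $(A_1,A_2)$ converges in law to $\mathcal N(0,2)\otimes\mathcal N(0,4)$, by \cite{J}.

\begin{thm}\label{main}
Under Hypotheses \ref{h1}--\ref{h4}, the sequences $\mathbb P_n$ and $\mathbb Q_n$ are mutually contiguous, and
$$\frac{d\mathbb P_n}{d\mathbb Q_n}-\sqrt{\frac2\kappa}\,\exp\Big(\frac{\kappa-2}{4\kappa}A_1^2+\frac{\kappa-2}4A_2-\frac{(\kappa-2)^2}8\Big)\longrightarrow0$$
in probability under either of them.
\end{thm}

\begin{thm}\label{coupling}
Under Hypotheses \ref{h1}--\ref{h4}, there is a coupling of $\lambda\sim\mathbb P_n$ and $\tilde\lambda\sim\mathbb Q_n$ such that, with probability tending to one,
$$\lambda_i=\Upsilon_n\,\tilde\lambda_i\Big(1+\frac{\kappa-2}{2m}\tilde\lambda_i\Big)\qquad\text{for all }i\le n_*,$$
where $\Upsilon_n$ is a random scalar and $n(\Upsilon_n-1)$ is tight.
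\end{thm}

Thus all the eigenvalues and all the gaps, however small, agree simultaneously with their Gaussian counterparts up to factors $1+O(1/n)$ in probability. This holds in the bulk, at the soft edges and at the hard edge.

\begin{cor}\label{cor}
Assume Hypotheses \ref{h1}--\ref{h4}, and let $\mathcal N_\kappa=\mathcal N(0,\kappa)\otimes\mathcal N(\kappa-2,4)$.
\begin{enumerate}
\item If $\mathbb P_n'$ comes from another such vector, with parameter $\kappa'$, then $d_{TV}(\mathbb P_n,\mathbb P_n')\to d_{TV}(\mathcal N_\kappa,\mathcal N_{\kappa'})$. In particular, the two spectra are asymptotically indistinguishable if and only if $\kappa=\kappa'$.
\item Let $T_n$ be any real function of the spectrum such that $(T_n,A_1,A_2)$ has a Gaussian limit $(T,\xi_1,\xi_2)$ under $\mathbb Q_n$. Then under $\mathbb P_n$, $T_n$ converges to the Gaussian law with mean $\E T+\frac{\kappa-2}4{\rm Cov}(T,\xi_2)$ and variance $\Var\, T+\frac{\kappa-2}4{\rm Cov}(T,\xi_1)^2$.
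\end{enumerate}
\end{cor}

The formula for the mean stated in \cite{GR} involves, besides $\kappa$, the fourth moment of one coordinate. We find no such dependence, in agreement with the exact identity $\E\,\Tr Z_{n,m}^2=\frac mn(n+m-1+\kappa_n)$.

\subsection{Strategy of the proof}

Throughout, $n$ is large and $C$ is a constant independent of $n$ which may change from line to line. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms. A function on $\R^{n\times m}$ is called invariant if it is unchanged by left and right multiplication by orthogonal matrices.

Let $S=\{\omega\in\R^{n\times m}:|\omega|^2=N\}$, with its uniform probability $\sigma$. We use the polar coordinates
$$Y=r\,\Theta,\qquad\Theta\in S,\qquad r^2=1+a\sqrt{\kappa_n/N},$$
so that $A_1=\sqrt{\kappa_n}\,a$. Let $\nu$ be the law of $(a,O\Theta O')$, where $O$ and $O'$ are independent Haar orthogonal matrices. Let $\ell(a,\omega)$ be the density of $\nu$ with respect to $\pi=\mathcal N(0,1)\otimes\sigma$.

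Denote by $H_i$ the orthonormal Hermite polynomials. Let $\mathcal H_d$ be the span of the functions $H_i(a)h(\omega)$, with $h$ a spherical harmonic of degree $d-i$. Let $\ell_d\in\mathcal H_d$ be defined by $\int P\ell_d\,d\pi=\int P\,d\nu$ for all $P\in\mathcal H_d$. Our first estimate comes from the independence of the columns, and does not use Hypothesis \ref{h4}.

\begin{thm}\label{low}
Assume Hypotheses \ref{h1}--\ref{h3}. For every $\eps'\in(0,1)$ there are $C,\delta>0$ such that
$$\|\ell_d\|_{L^2(\pi)}\le C^dd^{-\delta d}\qquad\text{for }1\le d\le n^{1-\eps'}.$$
Moreover, for every fixed $J$,
$$\sum_{d\le4J}\ell_d-\sum_{j\le J}\frac{(\kappa/2-1)^j}{\sqrt{j!}}H_j\Big(\frac{A_2(\omega)}2\Big)\longrightarrow0\quad\text{in }L^2(\pi).$$
\end{thm}

The Fisher information of the matrix $Y$ relative to $G$ is typically of order $n^2$. Our second estimate says that less than $n$ of it is left in the spectrum.

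\begin{thm}\label{fisher}
Under Hypotheses \ref{h1}--\ref{h4}, for every $M$ we have $\int_{|a|\le M}|\nabla\log\ell|^2d\nu\le C_Mn^{1-\eps}$.
\end{thm}

Hence $\sqrt\ell$ is close to a polynomial whose degree lies in the range of Theorem \ref{low}. Testing $\ell$ against squares of such polynomials gives the third step.

\begin{thm}\label{L1}
Let $D=n^{1-\eps/2}$ and $\bar\ell=\sum_{d\le4D}\ell_d$. Under Hypotheses \ref{h1}--\ref{h4}, $\|\ell-\bar\ell\|_{L^1(\pi)}\to0$.
\end{thm}

Let us deduce the main results from these three statements.

\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{cor}]
A direct computation gives
\begin{equation}\label{A2}
A_2(r\omega)=r^4A_2(\omega)+(n+m+1)(r^2-1)^2 .
\end{equation}
For Gaussian columns, $r$ is independent of $\Theta$ and $r^2-1=O(1/n)$ in every $L^p$. So in that case $A_2(G)-A_2(\Theta)\to0$ in every $L^p$, and $A_2$ is tight under $\sigma$. Letting $J\to\infty$ in Theorem \ref{low} and using Theorem \ref{L1}, we get
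$$\ell-\exp\Big(\frac{\kappa-2}4A_2(\omega)-\frac{(\kappa-2)^2}8\Big)\to0\quad\text{in $\pi$-probability}.$$
For Gaussian columns, with the same definition of $a$, the law of $(a,\Theta)$ is $\chi_n\otimes\sigma$, where the density of $\chi_n$ converges locally uniformly to that of $\mathcal N(0,2/\kappa)$. Since $d\mathbb P_n/d\mathbb Q_n=\ell\cdot d\mathcal N(0,1)/d\chi_n$, the stated formula holds in $\mathbb Q_n$-probability.

The limiting expression is the density $d\mathcal N_\kappa/d\mathcal N_2$ evaluated at $(A_1,A_2)$. Its limit law is positive and has mean one. Therefore $d\mathbb P_n/d\mathbb Q_n$ is uniformly integrable, and contiguity follows from Le Cam's first lemma. Uniform integrability gives the first point of the corollary, and Le Cam's third lemma gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{coupling}]
The density $Q$ of $\mathbb Q_n$ is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{(|m-n|-1)/2}e^{-n\lambda_i/2}$. Put $s=(\kappa-2)/2m$, and let $\varphi$ act on each coordinate by $\lambda\mapsto\lambda(1+s\lambda)$. Let $\mathcal T$ be the set where $\lambda_1\le(2+\sqrt c)^2$ and the first three empirical moments are within $n^{-1/2}$ of their means under $\mathbb Q_n$. Both $\mathcal T$ and $\varphi(\mathcal T)$ have $\mathbb Q_n$-probability tending to one. Taylor's formula gives, uniformly on $\mathcal T$,
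$$\log\frac{Q(\varphi(\lambda))\,{\rm Jac}\,\varphi(\lambda)}{Q(\lambda)}=\frac s2\Big((n+m+1)\sum_i\lambda_i-n\sum_i\lambda_i^2\Big)+{\rm const}+o(1).$$
Indeed, the second order term is $s^2n^2$ times a polynomial in the first two empirical moments, and the rest is $O(1/n)$. Likewise, $A_j\circ\varphi-A_j$ is a bounded constant plus $o(1)$ on $\mathcal T$, for $j=1,2$. Hence $(A_1,A_2)$ is tight under the image $\mathbb Q_n'$ of $\mathbb Q_n(\cdot|\mathcal T)$ by $\varphi$, and on $\varphi(\mathcal T)$
$$\log\frac{d\mathbb Q_n'}{d\mathbb Q_n}=\frac{\kappa-2}4A_2+s_nA_1+{\rm const}+o(1),\qquad s_n=O(1).$$
For large $M$, the event $\{|A_1|\le M,\ |A_2(\Theta)|\le M\}$ has probability close to one under $\mathbb P_n$ and under $\mathbb Q'_n$. Conditioned on it, each of these measures is within $o(1)$ in total variation of a measure of the form $\psi(A_1)\,e^{(\kappa-2)A_2(\Theta)/4}1_{|A_2(\Theta)|\le M}\,\mathbb Q_n$. By independence, the law of $\Theta$ under such a measure does not depend on $\psi$.

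So the laws of the normalized spectrum $\lambda/\sum\lambda_i$ under $\mathbb P_n$ and $\mathbb Q'_n$ merge in total variation, and we couple them maximally. The scalar $\Upsilon_n$ is the ratio of the two traces, each of which equals $m$ plus a tight variable.
\end{proof}

\section{Some preliminary results}

For a polynomial $P$ we set $\|P\|^2=\E|P(\zeta)|^2$, where $\zeta$ is a standard complex Gaussian vector. This is the Fock norm, for which $\partial_i$ is the adjoint of multiplication by $\zeta_i$. The map $P\mapsto\,{:}P{:}\,=e^{-\Delta/2}P$ is an isometry from the homogeneous polynomials of degree $k$ onto the $k$-th real Hermite chaos, and it fixes harmonic polynomials. For $P,Q$ homogeneous of degrees $k,l$ and $A$ linear, we have the standard bounds
\begin{equation}\label{fock}
\|PQ\|\le2^{(k+l)/2}\|P\|\,\|Q\|,\qquad\|P\circ A\|\le\|A\|^k\|P\|.
\end{equation}
For $\theta\in\mathbb C^n$ we put $t(\theta)=\theta\cdot\theta/\sqrt n$. If $h$ is harmonic of degree $l$, then $\|t^{j+1}h\|^2=(2j+2)(1+\frac{2j+2l}n)\|t^jh\|^2$. So multiplication by $t$, and its adjoint $\Delta/\sqrt n$, have norm at most $C\sqrt k$ on polynomials of degree at most $k$, when $1\le k\le6n$.

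Let $\Gamma$ be an $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries. For a polynomial $P$ on $\mathbb C^{n\times m}$ we define $\cS P(\zeta)=\E P(\zeta\Gamma)$. The operator $\cS$ is self-adjoint and commutes with left rotations. We regard a polynomial $\phi$ on $\mathbb C^n$ as a function of one column $\zeta_p$ of $\zeta$. Since the columns of $\Gamma$ are independent,
\begin{equation}\label{mult}
\cS\prod_p\phi_p(\zeta_p)=\prod_p\cS\phi_p .
\end{equation}

\begin{lemma}\label{Slem}
Let $1\le k\le m/2$. On invariant homogeneous polynomials of degree $2k$, we have $(1-k/m)^k\le\cS\le(1+2k/m)^k$. If $P$ is homogeneous of degree $2k$ and depends on at most $k$ columns, then $\|\cS P\|\le(Ck/m)^{k/2}\|P\|$.
\end{lemma}

\begin{proof}
The operator $\cS$ acts on the right indices by $\E\,\Gamma^{\otimes2k}=m^{-k}\sum_\varpi e_\varpi e_\varpi^*$, where $e_\varpi$ is the tensor associated with a pairing $\varpi$ of $2k$ points. These tensors span the $O(m)$-invariant tensors. The eigenvalues of their Gram matrix are the products $\prod_{(i,j)}(m+2j-i-1)$ over the boxes of a Young diagram of size $k$, see \cite{CM,ZJ}. This gives the first claim.

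For the second, let $\Gamma_1,\Gamma_2$ be independent $m\times k$ matrices with $\mathcal N(0,1/m)$ entries. By \eqref{fock},
$$\|\cS P\|^2=\E\langle P,P(\,\cdot\,\Gamma_1^*\Gamma_2)\rangle\le\|P\|^2\,\E\|\Gamma_1^*\Gamma_2\|^{2k}.$$
The matrix $\Gamma_1^*\Gamma_2$ has the law of $m^{-1/2}(\Gamma_1^*\Gamma_1)^{1/2}$ times an independent standard Gaussian $k\times k$ matrix. So the last moment is at most $(Ck/m)^k$.
\end{proof}

We now turn to a single column. Write $f(\theta)=\E e^{\theta\cdot X-\theta\cdot\theta/2}=\sum_kf_k(\theta)$, with $f_k$ homogeneous of degree $k$. Then $f_0=1$ and $f_1=f_2=0$. Let $\Pi$ denote the average over the simultaneous left action of $SO(n)$ on all columns, and split $f_k=f_k^0+f_k^\perp$ with $f_k^0=\Pi f_k$. The next lemma replaces the independence of the coordinates.

\begin{lemma}\label{column}
Under Hypothesis \ref{h1} there is $C_0$ such that $\|f_k^0\|\le C_0^k$ for all $k$, and such that for $j\le n/C_0$ and $k_1,\dots,k_j\ge1$,
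$$\big\|\Pi\big(f_{k_1}^\perp(\zeta_1)\cdots f_{k_j}^\perp(\zeta_j)\big)\big\|\le C_0^{k_1+\dots+k_j}(j/n)^{j/4}.$$
\end{lemma}

\begin{proof}
Let $\rho>0$ be a small constant and $\tau=\rho/(1-\rho^2)$. Consider Mehler's kernel
$$\mathcal K(x,x')=(1-\rho^2)^{-n/2}\exp\Big(\tau\langle x,x'\rangle-\frac{\tau\rho}2(|x|^2+|x'|^2)\Big).$$
If $X'$ is an independent copy of $X$ and $U\in SO(n)$, Mehler's formula gives
$$\Phi(U):=\E\,\mathcal K(X,UX')=\sum_k\rho^k\langle f_k,f_k\circ U^{-1}\rangle .$$
The series converges absolutely because $\E\,\mathcal K(X,X)<\infty$. We shall prove that, for $U$ Haar distributed,
\begin{equation}\label{Phi}
\E\Phi\le C,\qquad\|\Phi-\E\Phi\|_{L^j}\le C\sqrt{j/n}\quad\text{for }1\le j\le n/C.
\end{equation}
This implies the lemma. Indeed $\E\Phi=\sum\rho^k\|f_k^0\|^2$. Also, $\E(\Phi-\E\Phi)^j$ is the sum over $(k_1,\dots,k_j)$ of $\rho^{k_1+\dots+k_j}$ times the square of the norm to be estimated.

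\emph{Step 1: harmonic and radial polynomials.} Let $B_l$ be the supremum of $\E h(X)^2$ over homogeneous harmonic $h$ of degree $l$ with $\|h\|=1$. We claim that
\begin{equation}\label{Bl}
B_l\le(Cl)^l\,n^{\lfloor l/3\rfloor},\qquad B_l\le C^l(1+n/l)^{l/2}.
\end{equation}
The quantity $\E[X\cdot\phi-{\rm div}\,\phi]$ vanishes when the vector field $\phi$ is affine. In general we subtract an affine field to make $\E\phi$ and $\E\nabla\phi$ vanish. Two uses of Poincar\'e's inequality then bound the quantity by $C\sqrt n\,\|\nabla^2\phi\|_{L^2(\mu)}$. With $\phi=\nabla h$ we get $l\,|\E h|\le C\sqrt{n\,l^3B_{l-3}}$, where $B_l=0$ for $l<0$. As $\Var\, h\le ClB_{l-1}$, we obtain $B_l\le Cl(B_{l-1}+nB_{l-3})$, whence the first bound.

For the second bound, write $h=\langle T,x^{\otimes l}\rangle$ with $|T|^2=1/l!$. By \eqref{mom},
$$\E h^2\le|T|^2\,|\E X^{\otimes2l}|=|T|^2\big(\E\langle X,X'\rangle^{2l}\big)^{1/2}\le\frac{(Cl(n+l))^{l/2}}{l!}.$$

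Let $L_{j,l}$ be the orthonormal polynomial of degree $j$ for the law $\chi^2_{n+2l}$. We also have
\begin{equation}\label{Lag}
\|L_{j,l}(|X|^2)\|_{L^4}\le C^{j+l}.
\end{equation}
To see this for $j\ge1$, put $p=n/2+l$. Up to sign, $\binom{p+j-1}j^{1/2}L_{j,l}(x)$ is the coefficient of $s^j$ in $(1-s)^{-p}\exp(-\frac{xs}{2(1-s)})$. For $|s|\le\frac12$, the modulus of this function is at most $\exp(|s|\,|x-2p|+Cp|s|^2)$. Apply Cauchy's formula on the circle $|s|=s_0\sqrt{j/(p+j)}$, with $s_0$ small. Then \eqref{Lag} follows from \eqref{mom} and from $\binom{p+j-1}j\ge(\frac{p+j}{2j})^j$.

\emph{Step 2: estimates in $L^2$.} The products $L_{j,l}(|x|^2)h(x)$ with $2j+l=k$, where $h$ runs through an orthonormal basis of the harmonics of degree $l$, form an orthonormal basis of the $k$-th chaos. For a function $w$, let $c^w_{j,l}$ be the harmonic of degree $l$ which represents the form $h\mapsto\E[w(X)L_{j,l}(|X|^2)h(X)]$. H\"older's inequality gives $\|c^w_{j,l}\|\le C^{j+l}B_l^{1/2}\|w\|_{L^4}$. We have
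$$\Phi^w(U):=\E[w(X)\mathcal K(X,UX')]=\sum_l\Phi^w_l(U),\qquad\Phi_l^w(U)=\sum_j\rho^{2j+l}\langle c^w_{j,l},c^1_{j,l}\circ U^{-1}\rangle .$$
The harmonics of degree $l$ form an irreducible representation of dimension $d_l\ge\binom{n+l-2}l\ge2^{-l}(1+n/l)^l$. By Schur's relations the $\Phi_l^w$ are orthogonal, and
$$\|\Phi_l^w\|_{L^2}^2\le C\|w\|_{L^4}^2(C\rho)^{2l}B_l^2/d_l .$$
For $1\le l\le\log n$ we use the first bound of \eqref{Bl}, together with $l-2\lfloor l/3\rfloor\ge\max(1,l/3)$. For $l>\log n$ we use the second bound. If $\rho$ is small enough, this yields
$$\sum_{l\ge1}l^2\|\Phi_l^w\|_{L^2}^2\le C\|w\|_{L^4}^2/n .$$
Take first $w=1$. The Laplacian of $SO(n)$ acts on $\Phi_l^1$ by a scalar of modulus at most $nl^2$. So
$$1\le\E\Phi\le C,\qquad\Var\,\Phi\le C/n,\qquad\E|\nabla\Phi|^2\le C.$$
Take next $w=x_i$. Bessel's inequality gives $\sum_i|c^{x_i}_{j,0}|^2\le C^j$, and therefore $\sum_i\|\Phi^{x_i}\|_{L^2}^2\le C$.

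Let $\mu_U$ be the probability measure proportional to $\mathcal K(x,Ux')\,\mu\otimes\mu$. The mean of $x_i$ under $\mu_U$ is $\Phi^{x_i}(U)/\Phi(U)$, and $x'$ is treated by changing $U$ into $U^{-1}$. By Markov's inequality, there is a set $\mathcal E$ of Haar measure at least $\frac12$ on which $|\Phi-\E\Phi|\le Cn^{-1/2}$, $|\nabla\log\Phi|\le C$, and the mean of $\mu_U$ is bounded. Every $\mu_U$ satisfies LSI$(\alpha)$, so its covariance is bounded. Hence for $U\in\mathcal E$ the matrix of second moments of $\mu_U$ has bounded operator norm.

\emph{Step 3: concentration.} We argue to second order, in the spirit of \cite{BCG}. Let $U_0\in\mathcal E$, $U=OU_0$, $s=|U-U_0|$ and $q=\tau\langle x,(U-U_0)x'\rangle$. Then $\Phi(U)/\Phi(U_0)=\mu_{U_0}(e^q)$, and \eqref{ent} gives
$$0\le\log\frac{\Phi(U)}{\Phi(U_0)}-\mu_{U_0}(q)\le\frac1{2\alpha}\mu_{U_0}(|\nabla q|^2)\le Cs^2 .$$
The antisymmetric part of $O-I$ contributes to $\mu_{U_0}(q)$ a directional derivative of $\log\Phi$ at $U_0$, which is $O(s)$. The symmetric part is $-\frac12(O-I)^*(O-I)$. It has trace norm $s^2/2$, so it contributes $O(s^2)$. Therefore, with $s=\dist(U,\mathcal E)$,
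$$|\Phi(U)-\E\Phi|\le Cn^{-1/2}+Cse^{Cs^2}.$$
Concentration on $SO(n)$ \cite[Section 4.4]{AGZ} gives $\mathbb P(s>x)\le Ce^{-nx^2/C}$, and \eqref{Phi} follows.
\end{proof}

\section{Polynomials of high degree}

In this section we prove Theorem \ref{low}. We set
$$p_1=\frac{\Tr\,\zeta^T\zeta}{\sqrt N},\qquad p_2=\frac{\Tr(\zeta^T\zeta)^2}N,\qquad b=\frac{(\kappa_n-2)\,n}{8(n+2)}.$$
The polynomial $24f_4(\theta)$ is the fourth cumulant of $\theta\cdot X$. Averaging it over rotations gives $f_4^0=bt^2$.

Let $h$ be an invariant harmonic polynomial on $\R^{n\times m}$, homogeneous of degree $2k$, with $\|h\|=1$. We first prove that for $1\le d=i+k\le7n^{1-\eps'}$,
\begin{equation}\label{key}
|\E[H_i(a)h(Y)]|\le C^dd^{-\delta d},
\end{equation}
and that for fixed $i$ and $k$, uniformly in $h$,
\begin{equation}\label{keylim}
\E[H_i(a)h(Y)]=1_{i=0}\,\langle h,e^{2bp_2}\rangle+o(1).
\end{equation}

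\emph{Step 1: a generating series.} All series below are formal. Let $z,u$ be two indeterminates, and put $y=z/\sqrt m$ and $v=u/\sqrt m$. Multiplying $\mu$ by $R=(|x|^2-n)/\sqrt{\kappa_nn}$ amounts to applying to $f$ the operator
$$\mathsf R=\frac{\theta\cdot\theta+2\,\theta\cdot\nabla+\Delta}{\sqrt{\kappa_nn}}.$$
We define
$$F(\theta)=\exp\Big(\big(v-\tfrac12\sqrt{\kappa_n}\,y\big)t-\tfrac12y^2\Big)\,e^{y\mathsf R}f .$$
Since the columns are independent,
$$\prod_{p=1}^mF(\zeta_p)=e^{(u-\sqrt{\kappa_n}z/2)p_1}\,\E\big[e^{za-z^2/2}e^{\zeta\cdot Y-\zeta\cdot\zeta/2}\big].$$
A harmonic polynomial is orthogonal to all multiples of $p_1$. So by \eqref{mult} and the invariance of $h$,
\begin{equation}\label{gen}
\sum_i\frac{z^i}{\sqrt{i!}}\,\E[H_i(a)h(Y)]=\Big\langle h,\prod_pF(\zeta_p)\Big\rangle=\big\langle\cS^{-1}h,\Pi(\cS F)^m\big\rangle .
\end{equation}
The left hand side does not depend on $u$. We shall use this freedom in Step 3.

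\emph{Step 2: bookkeeping.} We call \emph{atoms} the following objects:
\begin{itemize}
\item the variables $y$ and $v$, of weight $1$;
\item the polynomials $\cS\phi$, of weight $j\ge1$, where $\phi$ is a multiple of $t^j$ with $\|\phi\|\le1$;
\item the polynomials $\cS\phi$, of weight $j\ge1$, where $\phi=C_0^{-2s}Tf_{2s}^\perp$ is homogeneous of degree $2j$ and $T$ is a linear contraction commuting with rotations. These atoms are called \emph{marked}.
\end{itemize}
A monomial is a product of atoms. Its weight is the sum of their weights, and its \emph{order} is its weight minus its degree in $v$. An expression has \emph{size} at most $A$ if it is a linear combination of monomials whose coefficients have absolute sum at most $A$.

Let $\mathsf E$ be the formal Gaussian expectation in $u$ with variance $-2b$. That is, $\mathsf Eu^{2j}=(2j-1)!!\,(-2b)^j$, and odd moments vanish. We claim that a monomial $\mathsf m$ of weight $w\le n/C$ with $j$ marked atoms satisfies
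\begin{equation}\label{mono}
\|\mathsf E\,\Pi\,\mathsf m\|\le C^w(w/n)^{w/2+j/4},
\end{equation}
the norm being the Fock norm in $(z,\zeta)$. Indeed, $\|y^l\|$ and $|\mathsf Ev^l|$ are at most $(Cw/n)^{l/2}$ for $l\le w$. By \eqref{mult}, the product of the other atoms, of total weight $w'$, is $\cS P$ with $P=\prod_p\phi_p(\zeta_p)$. This polynomial has degree $2w'$ and depends on at most $w'$ columns. Lemma \ref{column} gives $\|\Pi P\|\le(j/n)^{j/4}$, and Lemma \ref{Slem} applied to $\Pi P$ gives \eqref{mono}.

We now expand $\cS F$. The operator $\cS$ kills odd polynomials. The remaining terms of $F$ are
$$\frac{(v-\sqrt{\kappa_n}y/2)^j}{j!}\,\frac{(-y^2/2)^{j'}}{j'!}\,\frac{y^l}{l!}\;t^j\,\mathsf R_1\cdots\mathsf R_l\,(f_{2s}^0+f_{2s}^\perp),$$
where each $\mathsf R_i$ is one of the three summands of $\mathsf R$. If such a term has weight $w\le n$, then $j,j',l,s\le w$. The operator $t^j\mathsf R_1\cdots\mathsf R_l/(j!\,l!)$ commutes with rotations, and its norm on polynomials of degree $2s$ is at most $(C\sqrt w)^{j+l}/(j!\,l!)\le C^w$. Hence the part of weight $w$ of $\cS F$ has size at most $C^w$. Each factor $v$ comes with a factor $t$, so the order of every monomial is at least half its weight.

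The part of weight $1$ vanishes, since $f_2=0$ and $\E R=0$. As $\E R^2=1$, the part of weight $2$ of $F$ is
$$vt+f_4+\frac y2\Big(\E[R(X)(\theta\cdot X)^2]-\sqrt{\kappa_n}\,t\Big)=vt+bt^2+f_4^\perp+y\,\frac{\Delta f_4^\perp}{\sqrt{\kappa_nn}} .$$
Moreover $\cS t=p_1/\sqrt m$ and $\cS t^2=(p_1^2+2p_2)/m$. Taking the logarithm, we obtain
$$m\log\cS F=up_1+bp_1^2+2bp_2+m\,\mathcal R(u),$$
where $\mathcal R$ has three properties:
\begin{enumerate}
\item its part of weight $w\le n$ has size at most $C^w$;
\item the order of each of its monomials is at least half its weight;
\item each monomial has weight $w\ge3$, or has weight $2$ and contains a marked atom. In both cases $w/2+j/4\ge1+w/8$, where $j$ is its number of marked atoms.
\end{enumerate}

\emph{Step 3: resummation.} We apply $\mathsf E$ to \eqref{gen}, and use the Gaussian shift formula $\mathsf E[e^{up_1+bp_1^2}\psi(u)]=\mathsf E\,\psi(u-2bp_1)$. This gives
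\begin{equation}\label{Psi}
\E[H_i(a)h(Y)]=\Big\langle\frac{z^i}{\sqrt{i!}}\,\cS^{-1}h,\;e^{2bp_2}\Psi\Big\rangle,\qquad\Psi=\mathsf E\,\Pi\,e^{m\mathcal R(u-2bp_1)}.
\end{equation}
The shift replaces $v$ by $v-2b\,\cS t$, so it preserves the three properties.

Let $\Psi_d$ be the part of order $d$ of $\Psi$, made of the terms of degree $i$ in $z$ and $2k$ in $\zeta$ with $i+k=d$. We have $\Psi_0=1$. Only the weights $w\in[d,2d]$ contribute to $\Psi_d$. The part of weight $w$ of $\mathcal R^l$ has size at most $C^w$, because $w$ has at most $2^w$ compositions. With $\eta=2d/n$, the bound \eqref{mono} and the third property yield
\begin{equation}\label{Psid}
\|\Psi_d\|\le\sum_{w=d}^{2d}\sum_{l\ge1}\frac{m^l}{l!}\,C^w\eta^{l+w/8}\le C^de^{m\eta}\eta^{d/8}\le C^d(d/n)^{d/8}.
\end{equation}

Next, $\E p_2(\zeta)=0$ and $|\nabla p_2|\le C\sqrt n\,\|\zeta\|^3/N$, which is bounded in $L^{2j}$ for $j\le n$. The Gaussian inequality $\|\psi-\E\psi\|_{L^p}\le C\sqrt p\,\|\nabla\psi\|_{L^p}$ then gives $\|p_2^j\|\le(Cj)^{j/2}$. By \eqref{fock}, the part of order $d$ of $e^{2bp_2}\Psi$ has norm at most
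$$C^d\sum_{2j+d'=d}j^{-j/2}(d'/n)^{d'/8}\le C^dd^{-\eps'd/8}.$$
Here we used $j^{-j}\le e^dd^{-j}$ and $d'/n\le Cd^{-\eps'}$. Since $\|\cS^{-1}h\|\le2^k$, this proves \eqref{key} with $\delta=\eps'/8$. For fixed $d\ge1$ we have $\|\Psi_d\|\to0$ and $\|\cS^{-1}h-h\|\to0$, so \eqref{Psi} also gives \eqref{keylim}.

\emph{Step 4: passage to the sphere.} Let $1\le d=i+k\le n^{1-\eps'}$ and $x=a\sqrt{\kappa_n/N}$, so that $h(Y)=(1+x)^kh(\Theta)$. Let $T$ be the Taylor polynomial of $(1+x)^{-k}$ of degree $6d-1$, and let $\tilde T=1-(1+x)^kT$. Then
$$h(\Theta)=T(x)h(Y)+\tilde T(x)h(\Theta).$$
Both polynomials have coefficients bounded by $C^d$, and $\tilde T$ only contains powers between $6d$ and $7d$.

We have $\|h\|_{L^2(\sigma)}^{-2}=\prod_{j<2k}(1+2j/N)=1+o(1)$. The harmonics of degree $2k$ have dimension at most $N^{2k}$, so $|h|\le N^k$ on $S$. By \eqref{mom}, $\|a\|_{L^p}\le C\sqrt p$ for $p\le N$, and hence $\|H_i(a)\|_{L^2}\le C^i$. Therefore
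$$\E|H_i(a)\tilde T(x)h(\Theta)|\le C^dN^kn^{-3d}\le C^dn^{-d}.$$
For $j<6d$, the three-term recurrence writes $H_i(a)x^j$ as a combination of the $H_{i'}(a)$ with $|i'-i|\le j$. Its coefficients have absolute sum at most $(Cd/n^2)^{j/2}\le n^{-j/2}$. So \eqref{key} gives
$$|\E[H_i(a)x^jh(Y)]|\le C^dn^{-j/2}d^{-\delta(d-j)}\le C^dd^{-\delta d}n^{-j/4}.$$
Hence \eqref{key} and \eqref{keylim} remain true with $h(\Theta)$ in place of $h(Y)$.

The measure $\nu$ is invariant, so its components only involve invariant harmonics, and these have even degree. The degree $i+2k$ of $H_ih$ lies between $d$ and $2d$. The first claim of Theorem \ref{low} follows, with $\delta$ halved.

\emph{Step 5: the limit.} One checks that $A_2={:}p_2{:}$, so that $A_2(G)$ belongs to the fourth chaos. It converges to $\mathcal N(0,4)$. By \cite{NP}, the non-trivial contractions of its kernel with itself therefore tend to zero. The product formula for Wiener chaoses then gives, in $L^2$,
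$$A_2\;{:}p_2^j{:}\;=\;{:}p_2^{j+1}{:}\,+\,4j\;{:}p_2^{j-1}{:}\,+\,o(1).$$
By induction, ${:}p_2^j{:}=2^j\sqrt{j!}\,H_j(A_2/2)+o(1)$. By \eqref{A2} we may replace $G$ by $\Theta$ in this expression, and likewise in $h$. So for $k\le2J$,
$$\langle h,e^{2bp_2}\rangle=\sum_{j\le J}\frac{(2b)^j}{j!}\,\E\big[h(G)\,{:}p_2^j{:}(G)\big]=\int h\sum_{j\le J}\frac{(4b)^j}{\sqrt{j!}}H_j(A_2/2)\,d\sigma+o(1).$$
The last sum is an invariant polynomial of degree at most $4J$, and $4b\to\kappa/2-1$. Together with \eqref{keylim}, this proves the second claim. \qed

\section{The Fisher information of the spectrum}

In this section we prove Theorem \ref{fisher}. Put $\mathbf V(Y)=\sum_pV(X_p)$ and $\Sigma=\langle\nabla\mathbf V(Y),Y\rangle$. For $r>0$ we have
$$\ell(a,\omega)={\rm const}\cdot e^{a^2/2}\,r^{N-2}\iint e^{-\mathbf V(rO\omega O')}\,dO\,dO'.$$
Let $\phi=\log\ell$. Then
$$\partial_a\phi=a+\frac{\sqrt{\kappa_n/N}}{2r^2}\,\E[N-2-\Sigma\,|\,a,\omega].$$
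By \eqref{ibp}, this derivative contributes at most $C_M\beta$ to the integral. It remains to bound the gradient $\nabla_S\phi$ along the sphere. By \eqref{ibp} again, its norm in $L^3(\nu)$ is at most $n^C$. So we may discard events whose $\nu$-probability is smaller than every power of $n$.

\emph{Step 1: the gradient is almost monotone.} Along a great circle with unit speed we have $\ddot\omega=-\omega/N$. So the second derivative of $-\mathbf V(rO\omega O')$ is at least $-r^2\max_p\|\Hess\, V(X_p)\|-|\Sigma|/N$. For a mixture, the second derivative of the logarithm is the conditional mean of these second derivatives, plus a variance. Hence
\begin{equation}\label{semi}
\nabla_S^2\phi\ge-\Lambda,\qquad\Lambda=\E\Big[r^2\max_p\|\Hess\, V(X_p)\|+\frac{|\Sigma|}N\,\Big|\,a,\omega\Big],\qquad\|\Lambda\|_{L^2(\nu)}\le C\beta .
\end{equation}
Write the singular value decomposition as $\omega=\sqrt n\sum_{i\le n_*}x_i\mathbf u_i\mathbf v_i^*$. Almost surely the $x_i$ are positive and distinct. The gradient is normal to the orbit of $\omega$, so
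$$\nabla_S\phi=\sum_is_i\,\mathbf u_i\mathbf v_i^*$$
for some real numbers $s_i$. Rotate the pairs $(\mathbf u_i,\mathbf u_j)$ and $(\mathbf v_i,\mathbf v_j)$ by the same angle. Along the resulting curve,
$$|\dot\omega|^2=2n(x_i-x_j)^2,\qquad\ddot\omega=-2\sqrt n\,(x_i-x_j)(\mathbf u_i\mathbf v_i^*-\mathbf u_j\mathbf v_j^*).$$
Since $\phi$ is constant on this curve, $\nabla_S^2\phi(\dot\omega,\dot\omega)+\langle\nabla_S\phi,\ddot\omega\rangle=0$. This gives the first inequality below. The second follows by changing the signs of $\mathbf v_j$, $x_j$ and $s_j$. For $x_i>x_j$,
\begin{equation}\label{monot}
s_i-s_j\ge-\Lambda\sqrt n\,(x_i-x_j),\qquad s_i+s_j\ge-\Lambda\sqrt n\,(x_i+x_j).
\end{equation}
Thus each $s_i$ is controlled by local averages of its neighbours.

\emph{Step 2: local averages.} We use the limiting law $\varrho$ of the $x_i$, the admissible functions $g$ and their polynomial approximations $\tilde g$, which are defined in Section \ref{secloc}. Let $J=\lfloor n^{3/4}\rfloor$ and $K=n_*/J$, so that $K$ is of order $n^{1/4}$. Cut the support of $\varrho$ into consecutive intervals $I_1,\dots,I_J$ of mass $1/J$. The density of $\varrho$ is bounded, vanishes at worst like a square root, and has an integrable inverse. Since $|I_j|^2\le\int_{I_j}\varrho\cdot\int_{I_j}\varrho^{-1}$, we get
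\begin{equation}\label{len}
\frac1{CJ}\le|I_j|\le\frac C{\sqrt n},\qquad\sum_j|I_j|^2\le\frac CJ .
\end{equation}
Choose admissible functions $g_j$ supported in the interior of $I_j$, with $\int g_j\,d\varrho\ge1/(2J)$. Let $\mathcal G$ be the event on which:
\begin{itemize}
\item $\sum_ig_j(x_i)\ge K/4$ for all $j$;
\item each $I_j$, as well as the complement of the support, contains at most $4K$ points;
\item all points lie within $2n^{-1/2}\log n$ of the support.
\end{itemize}
By Lemma \ref{loc}, we may discard the complement of $\mathcal G$.

Put $T(g)=\sum_ig(x_i)s_i$. We claim that if $g$ is admissible, vanishes near $0$ and has $\int g\,d\varrho\le2/J$, then
\begin{equation}\label{Tg}
\int_{\mathcal G}T(g)^2\,d\nu\le C\beta K .
\end{equation}
On $\mathcal G$ we can replace $g$ by its odd approximation $\tilde g$, with a negligible error. Let $\xi(\omega)$ be the projection of $\sum_i\tilde g(x_i)\mathbf u_i\mathbf v_i^*$ on the tangent space of $S$. This is a polynomial vector field of degree $O(n^{4/5})$, and $\langle\xi,\nabla_S\phi\rangle=T(\tilde g)$. By \eqref{semi},
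$$T(\tilde g)^2\,\ell=\nabla_S^2\ell(\xi,\xi)-\ell\,\nabla_S^2\phi(\xi,\xi)\le\nabla_S^2\ell(\xi,\xi)+\Lambda|\xi|^2\ell .$$
By \eqref{gsq} and \eqref{transfer}, the function $|\xi|^2\le\sum_i\tilde g(x_i)^2$ has norm at most $CK$ both in $L^2(\sigma)$ and in $L^2(\nu)$. So the last term has integral at most $C\beta K$.

For the other term we integrate by parts twice on $S$. The function ${\rm div}\,{\rm div}(\xi\otimes\xi)$ is a polynomial of degree less than $D$, so we can replace $\ell$ by $\bar\ell$. Bochner's formula and Theorem \ref{low} then give
$$\int\nabla_S^2\ell(\xi,\xi)\,d\pi=\int\nabla_S^2\bar\ell(\xi,\xi)\,d\pi\le CK\|\nabla_S^2\bar\ell\|_{L^2(\pi)}\le CK\|\Delta_S\bar\ell\|_{L^2(\pi)}\le CK.$$
This proves \eqref{Tg}.

\emph{Step 3: conclusion.} We work on $\mathcal G$ and put $\bar s_j=T(g_j)/\sum_ig_j(x_i)$, so that $|\bar s_j|\le4|T(g_j)|/K$. If $x_i\in I_j$ with $1<j<J$, averaging \eqref{monot} gives
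$$\bar s_{j-1}-\Lambda\sqrt n\,(|I_{j-1}|+|I_j|)\le s_i\le\bar s_{j+1}+\Lambda\sqrt n\,(|I_j|+|I_{j+1}|).$$
By \eqref{len}, the sum of $s_i^2$ over these indices is at most
$$\frac CK\sum_jT(g_j)^2+C\Lambda^2K^2 .$$

At the upper edge only one side is available. Let $g_+$ be admissible, equal to $0$ to the left of $I_{J-1}$ and to $1$ to its right. At most $12K$ points satisfy $g_+(x_i)>0$. For each of them, \eqref{monot} and \eqref{len} give $s_i\ge-w$, where $w=|\bar s_{J-2}|+C\Lambda\log n$. Hence
$$\sum_ig_+(x_i)|s_i|\le T(g_+)+24Kw.$$
So the points to the right of $I_{J-1}$ contribute to $\sum s_i^2$ at most
$$C\big(T(g_+)^2+T(g_{J-2})^2+\Lambda^2K^2\log^2n\big).$$
If $c\ne1$, the lower edge stays away from $0$ and is treated symmetrically. If $c=1$, the two inequalities of \eqref{monot} give $|s_i|\le|\bar s_2|+2\Lambda\sqrt n\,(|I_1|+|I_2|)$ for $x_i\in I_1$, so this interval behaves like an inner one.

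Integrating, and using \eqref{semi} and \eqref{Tg}, we conclude that
$$\int_{\mathcal G}|\nabla_S\phi|^2\,d\nu\le C\beta J+C\beta^2K^2\log^2n\le Cn^{1-\eps}.$$
This proves Theorem \ref{fisher}. \qed

\section{Convergence of the density $\ell$}

In this section we prove Theorem \ref{L1}. Norms and integrals are taken with respect to $\pi$. The operator $\mathcal A=-\partial_a^2+a\partial_a-\Delta_S$ has Bakry--\'Emery curvature at least $\frac12$. Its eigenvalues on $\mathcal H_d$ are at least $d/2$, and at most $2d$ if $d\le N$. We use three classical facts.
\begin{itemize}
\item Hypercontractivity \cite{BGL}: a polynomial $P$ of degree $d\le N$ satisfies $\|P\|_p\le p^{2d}\|P\|_2$ for $p\ge2$.
\item Wang's Harnack inequality \cite{BGL}: $(e^{-\mathcal A}\psi)^2(y)\le e^{\dist(x,y)^2/2}\,e^{-\mathcal A}(\psi^2)(x)$.
\item Finite propagation speed \cite{CGT}: the support of $\cos(s\sqrt{\mathcal A})u$ lies within distance $|s|$ of that of $u$.
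\end{itemize}
Theorem \ref{low}, with $\eps'=\eps/4$, applies to all $d\le8D$.

\emph{Step 1: a set near which $\bar\ell$ is controlled.} Consider
$$W=a^2+e^{-\mathcal A}\big((e^{\mathcal A}\bar\ell)^2\big).$$
This is a non-negative polynomial of degree at most $8D$. Theorem \ref{low} and hypercontractivity give $\|e^{\mathcal A}\bar\ell\|_4\le C$, so $\|W\|_2\le C$. Theorem \ref{low} then gives $\int W\,d\nu\le C$. For large $M$, the set $\Omega=\{W\le M\}$ therefore satisfies
\begin{equation}\label{Om}
\pi(\Omega^c)+\nu(\Omega^c)\le C/M,\qquad|\bar\ell|\le\sqrt M\,e^{\dist(\cdot,\Omega)^2/4},
\end{equation}
where the second bound is Harnack's inequality. We put $w=(1-\dist(\cdot,\Omega))_+$. Both $a$ and $\bar\ell$ are bounded by some $C_M$ on the support of $w$.

\emph{Step 2: localized polynomials.} Let $u=u_n$ vanish outside the support of $w$, with $\|u\|_2\le1$ and $\|\nabla u\|_2^2=o(D)$. We claim that there is a polynomial $q$ of degree at most $2D$ such that
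\begin{equation}\label{q}
\|q-u\|_2\to0,\qquad\int q^2\ell=\int q^2\bar\ell=\int u^2\bar\ell+o(1).
\end{equation}
Fix $\vartheta>0$ with $2\vartheta(1+2/\delta)<1$. Take an even Gevrey function $\chi$, supported in $[-1,1]$, with $\chi(0)=1$ and $|\hat\chi(s)|\le C\exp(-|s|^{1-\vartheta/4})$. We set
$$q=\chi\big(\sqrt{\mathcal A/D}\big)u=\int\hat\chi(s)\cos\big(s\sqrt{\mathcal A/D}\big)u\,ds .$$
Then $q$ has degree at most $2D$, whence the first equality in \eqref{q}. Also $\|q-u\|_2\le CD^{-1/2}\|\nabla u\|_2\to0$. By the Cauchy--Schwarz inequality, it remains to show that $\|q\bar\ell\|_2\le C_M$.

Hypercontractivity gives $\|\bar\ell\|_p\le\sum_d(Cp^2)^dd^{-\delta d}\le\exp(Cp^{2/\delta})$. With $L=D^{1-\vartheta}$ and $p=D^{2\vartheta}$, we get
$$\int_{|\bar\ell|>e^L}\bar\ell^4\le e^{-(p-4)L}\|\bar\ell\|_p^p\le\exp(-D^{1+\vartheta}/2).$$
Since $\|q\|_4\le C^D$, the set $\{|\bar\ell|>e^L\}$ contributes $o(1)$ to $\|q\bar\ell\|_2$.

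On the other hand, $\cos(s\sqrt{\mathcal A/D})u$ has norm at most $1$ and is supported within distance $1+|s|/\sqrt D$ of $\Omega$. There, by \eqref{Om},
$$\min(|\bar\ell|,e^L)\le C_M\exp\big(\min(s^2/D,D^{1-\vartheta})\big)\le C_M\exp\big(|s|^{1-\vartheta/2}\big).$$
This is integrable against $|\hat\chi|$, so Minkowski's inequality completes the proof of \eqref{q}.

\emph{Step 3: uniform integrability.} By Theorem \ref{fisher}, Step 2 applies to $u=w\sqrt\ell$. It gives $\int q^2\ell\le C_M$. On $\Omega\cap\{\ell>M'\}$ we have $\ell=u^2\le2(q-u)^2+2q^2\ell/M'$. Hence
$$\int_{\ell>M'}\ell\le\frac CM+\frac{2C_M}{M'}+o(1).$$
Letting $n$, then $M'$, then $M$ go to infinity shows that the densities $\ell$ are uniformly integrable.

\emph{Step 4: conclusion.} We now take $u=w\min\big(1,(\ell\wedge M'-\bar\ell)_+\big)$. Step 2 applies again, because $|\nabla(\ell\wedge M')|\le2\sqrt{M'}\,|\nabla\sqrt\ell|$ and $\|\nabla\bar\ell\|_2\le C$. From $\int q^2(\ell\wedge M')\le\int q^2\ell$ and \eqref{q} we deduce that
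$$\int u^2(\ell\wedge M'-\bar\ell)\le o(1).$$
The integrand is non-negative, and on $\Omega$ it is at least $\min(1,(\ell\wedge M'-\bar\ell)_+)^3$. As $M$ and $M'$ are arbitrary, $(\ell-\bar\ell)_+\to0$ in $\pi$-probability. By Step 3 and the bound $\|\bar\ell\|_2\le C$, the convergence holds in $L^1$. Since $\int\ell=\int\bar\ell=1$, Theorem \ref{L1} follows. \qed

\section{Appendix}

\subsection{Concentration and integration by parts}

If $\mu_1$ is proportional to $e^q\mu_0$ and satisfies LSI$(\alpha)$, then
\begin{equation}\label{ent}
0\le\log\mu_0(e^q)-\mu_0(q)=H(\mu_0|\mu_1)\le\frac1{2\alpha}\,\mu_0(|\nabla q|^2).
\end{equation}
Under Hypothesis \ref{h1}, $\mu$ itself satisfies LSI$(\alpha)$. Hence it satisfies Poincar\'e's inequality, and Lipschitz functions have Gaussian concentration \cite[Section 2.3]{AGZ}. Together with \eqref{ent} for $q=s|x|^2$, this gives, for unit vectors $e$, $p\ge1$ and $|s|\le\alpha/2$,
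\begin{equation}\label{mom}
\|\langle X,e\rangle\|_{L^p}\le C\sqrt p,\qquad\big\||X|\big\|_{L^p}\le C\sqrt{n+p},\qquad\E e^{s(|X|^2-n)}\le e^{Cns^2}.
\end{equation}
If Hypothesis \ref{h4} also holds, then
\begin{equation}\label{ibp}
\E|\nabla V(X)|^4\le Cn^2\beta^2,\qquad\E\Sigma=N,\qquad\Var\,\Sigma\le CN\beta .
\end{equation}
For the first bound, apply $\E[\psi\cdot\nabla V]=\E[{\rm div}\,\psi]$ to $\psi=\chi^4|\nabla V|^2\nabla V$, with $\chi$ a cutoff, and use H\"older's inequality. The choices $\psi=x$ and $\psi=(x\cdot\nabla V)x$ then give $\E[X\cdot\nabla V]=n$ and $\Var(X\cdot\nabla V)=n+\E\langle X,\Hess\, V(X)X\rangle$, whence the other two.

\subsection{Location of the singular values}\label{secloc}

Put $c_n=m/n$ if $c\ne1$, and $c_n=1$ if $c=1$. Let $e_\pm=|1\pm\sqrt{c_n}|$. Let $\varrho$ be the probability measure on $[e_-,e_+]$ with density proportional to $x^{-1}\sqrt{(e_+^2-x^2)(x^2-e_-^2)}$. We say that an event is overwhelming if its complement has probability smaller than every power of $n$.

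We need the following facts on the singular values of $G/\sqrt n$.
\begin{itemize}
\item With overwhelming probability, their empirical distribution function is uniformly within $O(n^{-9/10})$ of that of $\varrho$. For $c\ne1$ this follows from rigidity, see \cite{PY} or \cite[Theorem 1.3]{BX}. For $m=n$ it is contained in \cite[Theorem 1.1]{GT}, and interlacing extends it to bounded $m-n$.
\item They lie within $s/\sqrt n$ of $[|1-\sqrt{m/n}|,1+\sqrt{m/n}]$ with probability at least $1-2e^{-s^2/2}$, see \cite{DS}.
\end{itemize}
With overwhelming probability, $|G|/\sqrt N=1+O(n^{-1}\log n)$. So under $\sigma$, with overwhelming probability, the $x_i$ satisfy the first estimate and lie within $n^{-1/2}\log n$ of $[e_-,e_+]$. With $A=4(2+\sqrt c)$ we also have $\sigma(\max x_i>A/4)\le e^{-n/C}$. Note that $x_i\le\sqrt m$ everywhere on $S$.

A smooth function $g:[0,\infty)\to[0,1]$ is \emph{admissible} if it is constant near $0$, has total variation at most $2$, and satisfies $\|g^{(j)}\|_\infty\le C_jn^{3j/4}$ for all $j$, for a fixed large enough sequence $C_j$. By Jackson's theorem there is a polynomial $\tilde g$ of degree at most $n^{4/5}$ such that $\sup_{[0,A]}|g-\tilde g|$ is smaller than every power of $n$. It can be chosen even, and it can be chosen odd if $g$ vanishes near $0$. Chebyshev's bound on the growth of polynomials gives $|\tilde g|\le e^{o(n)}$ on $[0,\sqrt m]$. Hence, for every fixed $p$,
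\begin{equation}\label{gsq}
\Big\|\sum_i\tilde g(x_i)-n_*\!\int g\,d\varrho\Big\|_{L^p(\sigma)}\le Cn^{1/10},\qquad\Big\|\sum_i\tilde g(x_i)^2\Big\|_{L^p(\sigma)}\le n_*\!\int g\,d\varrho+Cn^{1/10}.
\end{equation}
By Theorem \ref{low}, every polynomial $P$ on $S$ of degree $O(n^{4/5})$ satisfies, for every fixed integer $p$,
\begin{equation}\label{transfer}
\|P\|_{L^{2p}(\nu)}\le C\|P\|_{L^{4p}(\sigma)}.
\end{equation}

\begin{lemma}\label{loc}
Assume Hypotheses \ref{h1}--\ref{h3}. With overwhelming $\nu$-probability, all the $x_i$ lie within $2n^{-1/2}\log n$ of $[e_-,e_+]$. Moreover, uniformly over admissible $g$, the event $|\sum_ig(x_i)-n_*\int g\,d\varrho|\le n^{1/5}$ is overwhelming under $\nu$.
\end{lemma}

\begin{proof}
Apply \eqref{transfer} to $P=\sum_i(x_i/A)^{2\lfloor\sqrt n\rfloor}$. It shows that $\max x_i\le A$ with overwhelming $\nu$-probability, so that $g$ may be replaced by its even approximation. The second claim then follows from \eqref{gsq}, \eqref{transfer} and Markov's inequality.

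For the first claim, take $g$ equal to $0$ within distance $n^{-1/2}\log n$ of $[e_-,e_+]$, and equal to $1$ beyond twice that distance. Then $\|\sum_i\tilde g(x_i)\|_{L^4(\sigma)}$ is smaller than every power of $n$, and we use \eqref{transfer} once more.
\end{proof}

\subsection{Examples of potentials}\label{secex}

Every centered isotropic law with $2\alpha I_n\le\Hess\, V\le n^{1/4-\eps}I_n$ satisfies Hypotheses \ref{h1} and \ref{h4}. Since ${\rm Cov}(|X|^2,X\cdot\nabla V)=2n$, the Cauchy--Schwarz inequality gives
$$\kappa_n\ge\frac{4n}{n+\E\langle X,\Hess\, V(X)X\rangle}.$$
Poincar\'e's inequality gives $\kappa_n\le C$. So when the Hessian is bounded, every subsequence has a further subsequence which satisfies Hypothesis \ref{h2}.

Next, let $X^0$ be any centered isotropic, uniformly log-concave vector satisfying Hypothesis \ref{h2}. Its density may be discontinuous, for instance if it is supported on a convex body. Let $g$ be an independent standard Gaussian vector and $s=n^{-1/4+\eps}$. The potential of $\sqrt{1-s}\,X^0+\sqrt s\,g$ is uniformly convex and has Hessian at most $1/s$. So our results apply to this vector, with the same value of $\kappa$.

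Finally, convexity is not necessary. Consider the potential $\frac12\langle x,Qx\rangle+\sum_i(x_i^4-x_i^2)$, where $Q$ is any symmetric matrix of small enough norm. The argument of Bauerschmidt and Bodineau \cite{BB} gives the inequality required in Hypothesis \ref{h1}. The covariance is bounded above by Poincar\'e's inequality and below by the Cram\'er--Rao bound, so this property persists in isotropic position. The left hand side in Hypothesis \ref{h4} is then $O(\log n)$.

\begin{thebibliography}{99}

\bibitem{AGZ} G. Anderson, A. Guionnet, O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014, Chapter 5.

\bibitem{BX} Z. Bao, X. Xu, \emph{Extreme eigenvalues of log-concave ensemble}, arXiv:2212.11634.

\bibitem{BB} R. Bauerschmidt, T. Bodineau, \emph{A very simple proof of the LSI for high temperature spin systems}, J. Funct. Anal. {\bf 276} (2019).

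\bibitem{BCG} S. Bobkov, G. Chistyakov, F. G\"otze, \emph{Second order concentration on the sphere}, Commun. Contemp. Math. {\bf 19} (2017).

\bibitem{BG} S. Bubeck, S. Ganguly, \emph{Entropic CLT and phase transition in high-dimensional Wishart matrices}, Int. Math. Res. Not. (2018).

\bibitem{CT} D. Chafa\"{\i}, K. Tikhomirov, \emph{On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence}, Probab. Theory Related Fields {\bf 170} (2018).

\bibitem{CGT} J. Cheeger, M. Gromov, M. Taylor, \emph{Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds}, J. Differential Geom. {\bf 17} (1982).

\bibitem{CLy} G. Chen, X. Lyu, \emph{Tracy--Widom law for sample covariance matrices under quadratic form concentration}, arXiv:2610.41416.

\bibitem{CLi} X. Chen, S. Li, \emph{Low-degree hardness rules out eigenvalue tests but not eigenvector tests}, arXiv:2611.34728.

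\bibitem{CM} B. Collins, S. Matsumoto, \emph{On some properties of orthogonal Weingarten functions}, J. Math. Phys. {\bf 50} (2009).

\bibitem{DS} K. Davidson, S. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, Handbook of the Geometry of Banach Spaces, Vol. I, 2001.

\bibitem{FMPW} Z. Fan, R. Ma, E. Paquette, Z. Wang, \emph{Anisotropic local law for non-separable sample covariance matrices}, arXiv:2602.17960.

\bibitem{GT} F. G\"otze, A. Tikhomirov, \emph{On the rate of convergence to the Marchenko--Pastur distribution}, arXiv:1110.1284.

\bibitem{GLPP} O. Gu\'edon, A. Lytova, A. Pajor, L. Pastur, \emph{The central limit theorem for linear eigenvalue statistics of the sum of independent matrices of rank one}, arXiv:1310.2506.

\bibitem{GR} A. Guionnet, K. Richard, \emph{Support convergence for the spectrum of Wishart matrices with correlated entries}, arXiv preprint, 2014.

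\bibitem{HKK} J.-T. Hsieh, D. Kane, P. Kothari, J. Li, S. Mohanty, S. Tiegel, \emph{Rigorous implications of the low-degree heuristic}, arXiv:2601.05850.

\bibitem{J} D. Jonsson, \emph{Some limit theorems for the eigenvalues of a sample covariance matrix}, J. Multivariate Anal. {\bf 12} (1982).

\bibitem{KWB} D. Kunisky, A. Wein, A. Bandeira, \emph{Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio}, arXiv:1907.11636.

\bibitem{MM} R. Ma, T. Misiakiewicz, \emph{The anisotropic local law for sample covariance matrices under quadratic-form concentration}, arXiv:2609.09440.

\bibitem{MP} V. Marchenko, L. Pastur, \emph{Distribution of eigenvalues for some sets of random matrices}, Math. USSR Sbornik {\bf 1} (1967).

\bibitem{NP} D. Nualart, G. Peccati, \emph{Central limit theorems for sequences of multiple stochastic integrals}, Ann. Probab. {\bf 33} (2005).

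\bibitem{PP} A. Pajor, L. Pastur, \emph{On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution}, Studia Math. {\bf 195} (2009).

\bibitem{PY} N. Pillai, J. Yin, \emph{Universality of covariance matrices}, Ann. Appl. Probab. {\bf 24} (2014).

\bibitem{YZ} Y. Yin, W. Zhou, \emph{Traces of complex dependence: the GHOST framework for high-dimensional covariance inference}, arXiv:2605.11372.

\bibitem{ZJ} P. Zinn-Justin, \emph{Jucys--Murphy elements and Weingarten matrices}, Lett. Math. Phys. {\bf 91} (2010).

\end{thebibliography}
\end{document}
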